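# Bounds for the Size of Low-Precision 1NN Prototype Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Every linear classifier is a nearest-neighbour (1NN) classifier with two prototypes, but even on $d$ binary features these prototypes may need many bits per coordinate. Kilic, Sima and Bruck conjectured that polynomially many prototypes with $O(\log d)$ bits per coordinate always suffice. We disprove this conjecture. For an explicit linear classifier, the comparison of two sums of binary numbers, every exact 1NN representation has either $2^{d^{\Omega(1)}}$ prototypes or coordinates of $d^{\Omega(1)}$ bits. The proof reduces a general prototype classifier to a single convex polytope, by a new geometrical argument. We give upper bounds of the same form, and consequences for the $k$NN rule and for min-plus threshold functions.

## 1 Introduction

The memory used by a prototype classifier depends on two quantities: the number of prototypes, and their *resolution*, which is the number of bits in a coordinate. It is natural to ask how far one can be exchanged for the other.

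The simplest test case is a linear classifier. Any point off the separating hyperplane, together with its mirror image, reproduces the classifier under the 1NN rule. On the cube $\{0,1\}^d$, two prototypes of resolution $O(d\log d)$ are always enough (Kilic et al., 2023), and some linear classifiers do require weights of that length (Håstad, 1994).

Can a moderate number of coarse prototypes replace these two precise ones? Kilic et al. (2023) posed the problem of representing every linear threshold function with polynomially many prototypes of logarithmic resolution. They later constructed such representations for several standard functions with exponentially large weights, and conjectured that this is always possible (Kilic et al., 2024). The analogous statement for neural networks is true: any threshold unit can be replaced by a two-layer network of polynomial size with polynomially bounded integer weights (Goldmann et al., 1992).

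We show that it is false for prototypes. Let $f_n$ be the linear classifier which compares two sums, each of $n$ numbers of $n$ bits. For an absolute constant $\alpha>0$ and all large $n$, any prototype set of resolution at most $n^\alpha$ which represents $f_n$ has more than $2^{n^\alpha}$ members.

Our argument is related to the correspondence between convex polytopes and Voronoi cells which Gunn and Kuncheva (2019) use to bound the VC dimension of 1NN classifiers. They transfer the expressive power of polytopes to prototype sets. We transfer a limitation of polytopes. This needs a further argument, because a class may be shared among many cells. The two steps are 1) a proof that a polytope with few, coarse facets cannot contain a rich set of inputs for which the two sums are equal while excluding all negative inputs (Proposition 4), and 2) a proof that every small prototype set puts such a set inside a single cell (Proposition 5 and Corollary 6).

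Section 2 gives the definitions and section 3 reviews earlier work. Sections 4 and 5 contain the two steps. Upper bounds follow in section 6, and sections 7 and 8 discuss and summarise the results. The longer proofs are in the appendices.

## 2 1NN classifiers with finite resolution

A set of labelled prototypes $p_1,\dots,p_m\in\mathbb R^d$ *represents* $f:\{0,1\}^d\to\{+1,-1\}$ if, at each point $x$ of the cube, every prototype nearest to $x$ in the Euclidean metric has label $f(x)$. The set has *resolution* $r$ if each coordinate is a fraction whose numerator and denominator are at most $2^r$ in absolute value. This agrees with the definition of Kilic et al. (2023) to within one bit. Different coordinates may have different denominators.

The nearest prototypes are those which maximise the *score*
$$L_j(x)=\langle p_j,x\rangle-\|p_j\|^2/2 .$$
The *cell* of $j$ is the convex polytope on which $L_j\ge L_i$ for all $i$. We work with any finite system of affine scores. The system is *$u$-bounded* if it has at most $2^u$ members and their linear coefficients have resolution $u$. The constant terms may be arbitrary real numbers.

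The classifier $f_n$ has $d=2n^2$ features, read as $n$-bit integers $X_1,\dots,X_n,Y_1,\dots,Y_n$, and
$$f_n=+1\quad\Longleftrightarrow\quad X_1+\dots+X_n\ \ge\ Y_1+\dots+Y_n .$$
Our aim is to find a cell containing two points of the cube which $f_n$ labels differently.

## 3 Related Work

Salzberg et al. (1995) asked how few prototypes can describe a geometric concept, such as a convex polygon. Gunn and Kuncheva (2019) realise a convex polytope as a single cell by reflecting an interior point in its facets. Precision is not the subject of either study.

Hajnal et al. (2022) developed the theory for Boolean functions. They show that a certain threshold function needs exponentially many prototypes if these must be vertices of the cube. However, that function has a representation by two prototypes of constant resolution (Kilic et al., 2023). For unrestricted prototypes, exponential lower bounds for explicit functions come from sign-rank (Hansen and Podolskii, 2015; Hajnal et al., 2022). For small integer coefficients, DiCicco et al. (2025) obtain a second method, which applies to functions without large monochromatic rectangles. Neither method applies to a linear classifier, which has sign-rank at most two and has very large monochromatic rectangles.

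Kilic et al. (2023) prove an $\Omega(\log d)$ bound on the resolution of certain three-prototype representations, and derive a relation between size and resolution from a circuit lower bound. More recently, Anthony (2026) has studied counting and covering bounds, and Redina (2026) the cost in size and precision of modifying a representation. To our knowledge, no superpolynomial lower bound was known for any linear classifier at logarithmic resolution.

Several of our tools have precedents. The doubling argument in Proposition 4 is of the kind used to bound threshold weights (Håstad, 1994). Lemma 1 uses dissociated sets, as in inverse Littlewood–Offord theory (Tao and Vu, 2009). Lemma 11 is a form of outlier removal (Dunagan and Vempala, 2004). The fact that a convex set of large Gaussian measure is thin in few directions is familiar from discrepancy theory (Giannopoulos, 1997; Rothvoss, 2017). The optimisation in Appendix C divides a linear form into a Gaussian part and a worst-case part, in the spirit of Bednorz and Latała (2014).

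## 4 Lower bound – polytope classifiers

Throughout, $u$ is a sufficiently large integer, and
$$q=u^{10},\quad b=u^{18},\quad \Lambda=2^{u^4},\quad \Delta=2^{u^9},\quad \delta=2^{-u^{34}},\quad \eta=\frac1{10u},\quad \beta=u^{-300}.$$

A *row* consists of two $b$-bit integers, and its *value*, $\mathrm{val}$, is their sum. A *block* consists of $G$ rows, with weights $w_g$, arranged in pairs. For each *exponent* $l=0,\dots,q$ there are $4u+1$ ordinary pairs with weights $(2^l,-2^l)$. There is also one special pair with weights $(1,-1)$. Thus $G\le u^{12}$, and a block has $B=2bG\le u^{31}$ bits. The *balance* of a block $x$ is $\sum_g w_g\,\mathrm{val}(x_g)$.

We use $M=u^{2C}$ blocks, where $C$ is the absolute constant of Proposition 5. If $n\ge\max(MG,\,b+q)$, the blocks fit among the inputs of $f_n$. A row of weight $\pm2^l$ occupies two summands on the appropriate side, shifted by $l$ places, and unused bits are set to zero. Then $f_n=+1$ exactly when the total balance is non-negative. We fix a $u$-bounded score system and restrict it to these $MB$ variables.

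We first deal with unequal denominators. Consider a linear form $a$ on one row, each coefficient of which has denominator at most $2^{2u}$. Call it *tame* if its coefficients have a common denominator of at most $\Delta$, and *wild* otherwise. Let $\pi_a(v)$ be the largest fraction of $\mathrm{val}^{-1}(v)$ which $a$ maps into one interval $(t-1/\Delta,\,t]$.

**Lemma 1.** *If $a$ is wild and $x$ is a uniformly random row, then $\mathbb E\,\pi_a(\mathrm{val}(x))\le(7/8)^{u^7}$.*

*Proof.* See Appendix A. ∎

Call a value $v$ *good* if $\pi_a(v)\le2^{-u^6}$ whenever $a$ is a wild form obtained by restricting a difference of two scores to a row. There are at most $2^{2u}MG$ such forms. By Markov's inequality, a random row has a good value with probability at least $1/2$. No value has probability above $2^{-b}$, so there are at least $2^{b-1}$ good values.

A finite family of points, with centroid $c$ and convex hull $Q$, is *round* if
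$$c+\beta_0(Q-Q)\subseteq Q,\qquad\text{where }\beta_0=\eta/(32GB^4).$$

**Definition 2.** An *alphabet of level $t$* is specified by

- a set $\mathcal V$ of at least $2^b\Lambda^{-G(t+1)}$ good values, and
- for each row $g$ and each $v\in\mathcal V$, a round set $F_g(v)\subseteq\mathrm{val}^{-1}(v)$ of relative size at least $\Lambda^{-(t+1)}$.

Let $\mu(v)\in[0,1]^B$ be the centroid of $\prod_gF_g(v)$. We require the family $(\mu(v))_{v\in\mathcal V}$ to be round, and call its centroid the *centre* of the alphabet. The alphabet itself is the set $\Omega$ of all blocks $x$ such that
$$x_g\in F_g(v')\ \ (g\in I),\qquad x_g\in F_g(v)\ \ (g\notin I),$$
for some $v,v'\in\mathcal V$ and some set $I$ of rows of total weight zero.

Every member of an alphabet has balance zero. An alphabet of level $t$ is also one of level $t+1$. We write $\mathrm{osc}_\Omega\,\varphi=\max_\Omega\varphi-\min_\Omega\varphi$.

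**Lemma 3.**

*(a) There is an alphabet of level $0$.*

*(b) An alphabet with centre $c$ and convex hull $Q$ satisfies $c+\beta(Q-Q)\subseteq Q$.*

*(c) Let $\Omega$ be an alphabet of level $t$ with centre $c$, and let at most $12u^2$ linear forms be given. There is a random point of mean $c$ with the following property. With probability at least $1-\eta$ it is the centre of an alphabet $\Omega'\subseteq\Omega$ of level $t+1$ on which each given form satisfies $\mathrm{osc}_{\Omega'}\varphi\le2^{-u}\,\mathrm{osc}_\Omega\,\varphi$. Otherwise it is a point of $\Omega$.*

*Proof.* See Appendix B. ∎

**Proposition 4.** *Fix all blocks but one at points of balance zero, and let the remaining block range over an alphabet $\Omega$ of level $2u$. A cell containing all the resulting points also contains a point of the cube with negative balance.*

*Proof.* Let $L_*$ be the score of the cell. We regard each difference $a=L_j-L_*$ as a function of the remaining block, and call it a facet. Every facet satisfies $a\le0$ on $\Omega$.

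Since $b>G(2u+1)u^4$, there are two values $v<v'$ in $\mathcal V$. For each row, choose a *low* pattern from $F_g(v)$ and a *high* pattern from $F_g(v')$, uniformly at random. Suppose that a facet $a$ is wild on row $g$. The values are good, so except with probability $\Lambda^{2u+1}2^{-u^6}$ a chosen pattern can be replaced by another member of its set which increases $a$ by at least $1/\Delta$. By a union bound, we can fix the patterns so that this holds for all facets, all their wild rows, and both patterns.

We now form a point $y$. In the special pair, the positive row is low and the negative row is high. In each ordinary pair, both rows are low or both are high, according to an independent fair coin. The high rows have total weight $-1$, so $y$ has balance $-(v'-v)<0$.

An ordinary pair of exponent $l$ offers two moves, each switching one row between low and high. The *up* move adds $2^l$ to the total weight of the high rows, and the *down* move subtracts $2^l$. Fix a facet $a$. Let $e_+$ and $e_-$ be its increases when the positive and the negative row, respectively, go from low to high. Put $s=(e_+-e_-)/2$ and $e=(e_++e_-)/2$. If both rows are low, the up and down moves increase $a$ by $s+e$ and $-s+e$. If both are high, they increase it by $s-e$ and $-s-e$. So with probability at least $1/2$ the pair is *favourable*: its moves gain at least $s$ and $-s$ respectively.

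Let $\theta_l$ be the median of $s$ over the pairs of exponent $l$. We want a favourable pair with $s\ge\theta_l$ and a favourable pair with $s\le\theta_l$, for every facet and every $l$. The probability of failure is at most $2^{u+1}(q+1)2^{-2u}<1$. Fix a successful $y$.

Suppose that $a(y)>0$ for some facet. An up move of exponent $l$, together with one down move of each smaller exponent, takes $y$ into $\Omega$, and must therefore decrease $a$. Using favourable pairs, we obtain
$$\theta_0<0,\qquad \theta_l<\theta_0+\dots+\theta_{l-1}\quad(1\le l\le q).$$
Hence $\theta_q<2^{q-1}\theta_0$. Since $|\theta_q|\le2b\cdot2^{u+1}$, it follows that $\theta_0>-1/\Delta$.

Thus there is a single up move of exponent zero which takes $y$ into $\Omega$ and changes $a$ by an amount in $(-1/\Delta,0)$. This is impossible if $a$ is tame on the switched row. If $a$ is wild on that row, we can improve the new pattern by at least $1/\Delta$ while staying in $\Omega$. This gives a point of $\Omega$ with $a>0$, which is also impossible. So $y$ lies in the cell. ∎

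## 5 Lower bound – prototype classifiers

A *box of level $t$* is a product over the blocks in which each factor is either a single point of balance zero or an alphabet of level $t$. Blocks of the second kind are *free*. The following proposition is the main geometrical result. It makes no assumption about precision.

**Proposition 5.** *There is an absolute integer constant $C$ such that the following holds. Take a box of level $t_0$ with $N$ free blocks, where $u^C\le N\le2^u$, and at most $2^u$ affine functions with $|L_j|\le1$ on the box. Then there is a sub-box of level $t_0+u$, with at least $\sqrt N$ free blocks, on which one of the functions, $L_*$, satisfies $\max_jL_j\le L_*+\delta$.*

*Proof.* See Appendix C. ∎

A second application removes the error $\delta$.

**Corollary 6.** *Some cell of the $u$-bounded system contains a box of level $2u$ with at least one free block.*

*Proof.* Discard scores which are nowhere maximal on the cube, and subtract $\max_jL_j(0)$ from the rest. They are now bounded by $3MB2^u$ on the cube. Divide them by $2^{2u}$, so that $|L_j|\le1/5$. Apply Proposition 5 to a box of level $0$ with $M$ free blocks. We obtain a score $L_*$ and a box with at least $u^C$ free blocks.

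Let $e_j\le\delta$ be the maximum of $L_j-L_*$ on this box, and discard indices with $e_j<0$. Put $\chi=2^{-2u(B+1)}$, so that $\delta<2^{-u-1}\chi$. Changing one block changes $L_j-L_*$ either by zero or by at least $\chi$. Since the box is a product, at each of its points $L_j-L_*-e_j$ is either zero or at most $-\chi$. In the first case call $j$ *tight*. The index $*$ is always tight, so the maximal scores are exactly the tight ones with the largest $e_j$.

Now define
$$\tilde L_j=L_j-L_*-e_j+2^{-u-1}\chi\cdot\#\{i:e_i<e_j\}.$$
On the box, these functions are bounded by $1$ and have the same maximising indices as the $L_j$. Every other index falls short of the maximum by at least $2^{-u-1}\chi>\delta$. Proposition 5, applied to the $\tilde L_j$, therefore gives an index which is exactly maximal on a box of level $2u$. ∎

**Theorem 7.** *There is an absolute constant $\alpha>0$ such that, for all large $n$ and $u=\lceil n^\alpha\rceil$, every $u$-bounded score system has a cell containing both a positive and a negative point of $f_n$. In particular, a prototype set of resolution at most $n^\alpha$ which represents $f_n$ has more than $2^{n^\alpha}$ members.*

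*Proof.* Take $\alpha=1/(2C+20)$, so that the blocks fit among the inputs of $f_n$. Corollary 6 gives a cell containing a box, all of whose points are positive. Fix all but one of its free blocks and apply Proposition 4. In a representation, the prototype of this cell would need to have both labels. ∎

This disproves the conjecture of Kilic, Sima and Bruck. The general form of the theorem has two further consequences. For the $k$NN rule we follow Hajnal et al. (2022) in requiring the set of $k$ nearest prototypes to be unique at each point of the cube.

**Corollary 8.** *For large $n$, a $k$NN representation of $f_n$ by $m$ prototypes of resolution $r$ satisfies $k\max(r+1,\log_2m)>n^\alpha$.*

*Proof.* Give each $k$-subset of the prototypes the sum of its scores. There are at most $m^k$ sums, and their linear coefficients have resolution $k(r+1)$. If the inequality failed, Theorem 7 would give two differently labelled points with the same $k$ nearest prototypes. ∎

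A *min-plus threshold function* tests whether $\min_iA_i(x)\le\min_jA'_j(x)$, where the terms $A_i,A'_j$ are affine with integer coefficients (Hansen and Podolskii, 2015).

**Corollary 9.** *For large $n$, a min-plus threshold representation of $f_n$ has more than $2^{n^\alpha}$ terms, or a linear coefficient exceeding $2^{n^\alpha}$ in absolute value.*

*Proof.* Apply Theorem 7 to the scores $-A_i$ and $-A'_j-1/2$. Scores of different kinds cannot tie on the cube. ∎

**Remark.** DiCicco et al. (2025, Theorem 1) show that polynomial-size min-plus representations with polynomial weights correspond exactly to polynomially many Boolean prototypes, when variables may be duplicated and constant variables added. They raise the question of separating this class from its counterpart with real prototypes. By Corollary 9, a single linear classifier separates them.

## 6 Upper bounds

**Proposition 10.** *The classifier $f_n$ is represented by two prototypes of resolution $O(n)$, and by $(n+1)^{2n}$ prototypes of resolution $\lceil\log_2n\rceil$.*

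*Proof.* Let $w$ be the integer weight vector of $f_n$. Place a positive prototype at the origin, and reflect it in the hyperplane $\langle w,x\rangle=-1/2$. The image, $-w/\|w\|^2$, has resolution $O(n)$ and serves as the negative prototype.

For the second claim, divide the features into $2n$ groups of $n$ features of equal weight. Take all points which are constant on each group, with values in $\{0,1/n,\dots,1\}$. Squared distance is additive over the groups, and in a group containing $j$ ones it is uniquely minimised by the value $j/n$. So the nearest prototype determines the number of ones in every group, and can be given the correct label. ∎

The first construction is the one-facet case of that of Gunn and Kuncheva (2019). The second applies the construction of Hajnal et al. (2022) for symmetric functions to each group.

## 7 Discussion of asymptotic behaviour

At logarithmic resolution, the smallest prototype set for $f_n$ has size $2^{n^{\Theta(1)}}$. With polynomially many prototypes, the smallest possible resolution is $n^{\Theta(1)}$. Theorem 7 therefore has the right form in both regimes. Our value of $\alpha$ is very small, and the exact exponents remain to be determined.

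The comparison with neural networks is informative. A two-layer threshold network of polynomial size computes $f_n$ with weights of $O(\log n)$ bits (Goldmann et al., 1992). A 1NN classifier with the same precision needs $2^{n^{\Omega(1)}}$ prototypes. Both models are built from coarse hyperplanes. The network can combine the partial information in many of them by a vote, whereas each cell of a prototype classifier must be correct on its own.

## 8 Conclusions

| Type of bound | Resolution | Number of prototypes for $f_n$ |
|---|---|---|
| Lower | at most $n^\alpha$ | more than $2^{n^\alpha}$ |
| Upper | $O(n)$ | $2$ |
| Upper | $\lceil\log_2n\rceil$ | $(n+1)^{2n}$ |

*Table 1: Bounds for the linear classifier $f_n$, which has $2n^2$ binary features.*

Precision in a 1NN classifier cannot in general be exchanged for a polynomial number of extra prototypes, even when the target is linear and the features are binary. The bounds are collected in Table 1. The lower bound allows arbitrary additive weights on the prototypes, and it extends to the $k$NN rule for $k$ up to a small power of the dimension. It concerns exact representation, and makes no claim about classifiers which may err close to the separating hyperplane.

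## Appendix A. Proof of Lemma 1

Write $y_k,z_k$ for the two bits of the row which have place value $2^k$. The following *exchanges* preserve the value:
$$(y_k,z_k):\ 10\leftrightarrow01,\qquad\qquad(y_k,z_k,y_{k+1}):\ 110\leftrightarrow001 .$$
Up to sign, their effects on $a$ are $a(y_k)-a(z_k)$ and $a(y_k)+a(z_k)-a(y_{k+1})$, where $a(\cdot)$ denotes a coefficient.

Put $h=u^7$ and $D_0=1$. For $i=1,\dots,5h$, choose an exchange whose effect is not a multiple of $1/D_{i-1}$. Let $D_i\le2^{6ui}$ be the least common denominator of the effects chosen so far.

This process cannot stop early. If all effects were multiples of $1/D_i$, we would have $a(z_k)\equiv a(y_k)\equiv2^ka(y_0)$ modulo $1/D_i$. The coefficients would then have a common denominator of at most $2^{30uh+2u}\le\Delta$, and $a$ would be tame.

A non-empty signed sum of distinct chosen effects is non-zero, as one sees from its last term. It therefore has absolute value at least $1/D_{5h}\ge1/\Delta$. Each exchange shares bits with at most four others, so $h$ of the chosen exchanges use disjoint sets of bits.

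In a random row, these $h$ exchanges are applicable independently, each with probability at least $1/4$. If $K$ of them are applicable, they generate a class of $2^K$ rows with the same value. The images of these rows under $a$ are at least $1/\Delta$ apart. The classes partition each set $\mathrm{val}^{-1}(v)$. Hence $\mathbb E\,\pi_a(\mathrm{val}(x))\le\mathbb E\,2^{-K}\le(7/8)^h$. ∎

## Appendix B. Proof of Lemma 3

Put $\eta_0=\eta/(4G)$, so that $\beta_0=\eta_0/(8B^4)$.

**Lemma 11.** *Take a finite family in $[0,1]^B$ in which the coordinates of each point have a common denominator of at most $2^B$. Deleting at most a fraction $\eta_0$ of its members leaves a round family.*

*Proof.* If the family is not round, some linear form satisfies $\max\varphi-\varphi(c)<\beta_0\,\mathrm{osc}\,\varphi$. Delete the points at which $\varphi<\max\varphi-\mathrm{osc}\,\varphi/(2B)$. By Markov's inequality these form at most a fraction $2B\beta_0$.

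Shrink the old hull by the factor $1-1/(2B)$ towards a minimiser of $\varphi$. The result has at least half the old volume, measured in the affine hull, and its relative interior misses the new hull. So each deletion step either halves the volume or lowers the dimension.

In any fixed positive dimension, the volume lies between $2^{-B(B+1)}/B!$ and $B^{B/2}$. The lower bound follows from the determinant formula for a coordinate projection of a simplex. There are therefore at most $4B^3$ steps, which delete at most a fraction $8B^4\beta_0=\eta_0$. ∎

The lemma applies to sets of rows. It also applies to families of centroids $\mu(v)$, since $\mu(v)$ has denominator $\prod_g|F_g(v)|\le2^B$.

**(a)** Apply Lemma 11 to $\mathrm{val}^{-1}(v)$ for each good $v$, and then to the resulting family of centroids.

**(b)** Let $x\in\Omega$ arise from $I,v,v'$. Let $h\in Q$ agree with $\mu(v')$ on $I$ and with $\mu(v)$ elsewhere. Roundness of the row sets gives $h-\beta_0(x-h)\in Q$.

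The hull $Q$ contains every point which agrees on $I$ with one convex combination of the centroids, and off $I$ with another. Roundness of the centroids therefore gives $c-\beta_0(h-c)\in Q$.

Averaging these two points with weights in the ratio $\beta_0:(1+\beta_0)$ eliminates $h$, and gives
$$c-\frac{\beta_0^2}{1+2\beta_0}(x-c)\in Q .$$
By convexity, $c+(\beta_0^2/6)(Q-Q)\subseteq Q$. Finally, $\beta\le\beta_0^2/6$.

**(c)** Suppose that a family is divided into at most $K$ classes. To *prune* it, delete the classes of relative size below $\eta_0/K$, and apply Lemma 11 to each of the others. At most a fraction $2\eta_0$ is lost. Each remaining part is round and has relative size at least $\eta_0/(2K)$.

For a given form $\varphi$, write $o=\mathrm{osc}_\Omega\,\varphi$ and let $\varphi_g$ be its restriction to row $g$. We may ignore forms with $o=0$. Put $\zeta=2^{-u}$.

*Rows.* The oscillation of $\varphi_g$ on $F_g(v)$ is at most $o$. Divide $F_g(v)$ into at most $(4G/\zeta)^{12u^2}$ classes, on each of which every given $\varphi_g$ varies by at most $\zeta o/(4G)$, and prune. The parts have relative size at least $1/\Lambda$.

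Choose a uniformly random member of $F_g(v)$, and let $F'_g(v)$ be its part. If this member was deleted, let $F'_g(v)$ consist of that member alone, and call $v$ *spoiled*. The centroid $\mu'(v)$ of $\prod_gF'_g(v)$ has expectation $\mu(v)$. Each value is spoiled with probability at most $2G\eta_0$.

*Values.* Let $\Phi(v)=(\varphi_g(\mu'(v)_g))_g\in\mathbb R^G$. Give $\mathbb R^G$ the seminorm $\max_I|\sum_{g\in I}\Phi_g|$, where $I$ ranges over the sets of total weight zero. The vectors $\Phi(v)$ have diameter at most $o$, by the definition of $\Omega$. By the usual volume bound, they are covered by $(17/\zeta)^G$ balls of radius $\zeta o/8$.

Doing this for every given form divides the unspoiled values into at most $(17/\zeta)^{12u^2G}$ classes. Prune the corresponding family of centroids $\mu'(v)$, measuring sizes relative to all of $\mathcal V$. The parts have relative size at least $\Lambda^{-G}$. Each of them, with the sets $F'_g(v)$, thus specifies an alphabet $\Omega'\subseteq\Omega$ of level $t+1$.

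For a point of $\Omega'$, replacing every row by its centroid changes $\varphi$ by at most $\zeta o/4$. Replacing $\Phi(v)$ and $\Phi(v')$ by the centre of their ball changes it by at most a further $\zeta o/4$, since $I$ and its complement both have weight zero. The result does not depend on the point. Hence $\mathrm{osc}_{\Omega'}\varphi\le\zeta o$.

Finally, choose $v\in\mathcal V$ uniformly. If it belongs to a part, output the centre of the corresponding alphabet. Otherwise output a uniformly random point of $\prod_gF'_g(v)\subseteq\Omega$. The mean is $c$, and the second case has probability at most $(2G+2)\eta_0\le\eta$. ∎

## Appendix C. Proof of Proposition 5

We shall remove at least half of the competing functions in each of $u$ rounds. A round perturbs the centre of the box by a large random vector and sees which function wins. It then moves the centre to the mean position at which that function wins, and refines the alphabets in the few directions in which the winning region is thin.

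We begin with three facts about Gaussian measure. Write $\gamma$ for the standard Gaussian measure on a Euclidean space, and $\mathrm{KL}$ for relative entropy. Call a closed convex set $D$ *$S$-thick* if
$$\int_De^{\langle\theta,z\rangle}\,d\gamma(z)\ge e^{-S}\qquad\text{for every }\theta .$$

**Lemma 12.**

*(a) An $S$-thick set supports a log-concave probability measure $\nu$ with mean zero and $\mathrm{KL}(\nu\|\gamma)\le S$.*

*(b) If a closed convex set $D$ supports a probability measure $\nu$ with mean $\bar z$ and $\mathrm{KL}(\nu\|\gamma)\le S$, then $D-\bar z$ is $S$-thick.*

*(c) The preimage of an $S$-thick set under a linear map of norm at most $1$ is $S$-thick.*

*Proof.* (a) The origin is interior to $D$, since otherwise the integral would tend to zero along some ray of $\theta$. The integral therefore tends to infinity with $\|\theta\|$, and has a minimiser. For this $\theta$, the measure proportional to $1_De^{\langle\theta,z\rangle}\gamma$ has mean zero. Its relative entropy is minus the logarithm of the integral.

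(b) Centring $\nu$ lowers its relative entropy by $\|\bar z\|^2/2$. Jensen's inequality for the centred measure gives the required bound for every $\theta$.

(c) First consider the section of $D$ by a subspace $H$, and fix $\theta\in H$. For $y\in H^\perp$ put
$$F(y)=\int_{\{x\in H:\ x+y\in D\}}e^{\langle\theta,x\rangle}\,d\gamma(x).$$
Marginals of log-concave functions are log-concave (Prékopa, 1973), and $F$ is positive near $0$. So $F(y)\le F(0)e^{-\langle\theta',y\rangle}$ for some $\theta'\in H^\perp$. Then $e^{-S}\le\int F(y)e^{\langle\theta',y\rangle}d\gamma(y)\le F(0)$, as required.

For a general map $A$ with domain $H'$, the set $D\times H'$ is $S$-thick. Take its section by the image of the isometry $z\mapsto(Az,(I-A^{\mathsf T}A)^{1/2}z)$. ∎

**Lemma 13.** *Let $\nu$ be a log-concave probability measure with mean $\bar z$ and $\mathrm{KL}(\nu\|\gamma)\le S$. Then $\|\bar z\|\le\sqrt{2S}$. Moreover, there is a subspace $T$ of dimension at most $4S$ such that every affine $\psi$ which is non-negative on the support of $\nu$ satisfies $\psi(\bar z)\ge\frac12\mathrm{dist}(\nabla\psi,T)$.*

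*Proof.* Let $\lambda_i$ be the eigenvalues of the covariance of $\nu$. Gaussians maximise entropy for a given covariance, so
$$2S\ge\|\bar z\|^2+\sum_i(\lambda_i-1-\ln\lambda_i).$$
Each term is non-negative, and each eigenvalue below $1/4$ contributes more than $1/2$. Let $T$ be the span of the corresponding eigenvectors. The standard deviation of $\psi$ is then at least $\frac12\mathrm{dist}(\nabla\psi,T)$. A non-negative log-concave variable satisfies $\mathbb EX^2\le2(\mathbb EX)^2$ (Karlin et al., 1961), so its mean is at least its standard deviation. ∎

**Lemma 14** (Nazarov). *Let $X_1,\dots,X_m$ be jointly Gaussian, with arbitrary means and with standard deviations at least $s>0$. Their maximum lies in any given interval of length $w$ with probability at most $(w/s)(\sqrt{2\ln m}+2)$.*

*Proof.* See Chernozhukov et al. (2017). ∎

### Constants and norms

Put
$$S=3u^2,\quad\rho=1-\eta,\quad\kappa=\sqrt{B(u+1)},\quad\omega=\kappa\sqrt u,\quad\tau=\frac{\delta}{4u^2},\quad\varepsilon=u^{-38},$$
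$$\sigma_0=\beta\sqrt{\frac{\eta^3N}{8S}},\qquad\lambda=\frac{\eta\sigma_0}{16\sqrt{2S}} .$$
Both $\sigma_0$ and $\lambda$ are at least $\sqrt N$ divided by a fixed power of $u$. We can therefore choose the absolute constant $C$ so that $N\ge u^C$ implies
$$\eta\varepsilon\lambda\ge2\omega,\qquad\sigma_0/8\ge\omega+2\kappa N^{1/4}.\tag{1}$$

For a free block $i$ of the current box, let $\Omega_i$ be its alphabet, $Q_i$ its convex hull and $c_i$ its centre. For a fixed block, let $c_i$ be its point. Write $c=(c_i)$. Let $H_i$ be the span of $Q_i-Q_i$.

By John's theorem, $H_i$ has a Euclidean norm whose unit ball $E$ satisfies $E\subseteq Q_i-Q_i\subseteq\sqrt B\,E$. We give $H_i$ the norm whose square is the sum of the squares of these norms, over the current alphabet and its predecessors in this proof. The alphabets are nested, so the unit ball $E_i$ of this norm satisfies
$$E_i\subseteq Q_i-Q_i\subseteq\kappa E_i.\tag{2}$$
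Let $H$ be the orthogonal sum of the $H_i$. Gradients are taken in $H$. The inclusion of the next round's space $H'$ in $H$ has norm at most $1$, so the norm of a gradient never increases from one round to the next.

We shall twice use the following consequence of (2) and Hoeffding's inequality. Suppose that points $c_i'\in Q_i$ are chosen independently, with $\mathbb Ec'=p$. For any $2^u$ or fewer affine functions $\ell$, the inequalities
$$|\ell(c')-\ell(p)|\le\omega\|\nabla\ell\|\tag{3}$$
all hold, except with probability at most $2^{u+1}e^{-2u}<1/2$.

### The induction

After $t$ rounds we have a box, a non-empty set $J$ of *live* indices, and one affine function $\ell$ on $c+H$, called a *certificate*, for each other index. Put $\sigma=\rho^{2t}\sigma_0$ and $S_t=tu(1+1/u)^t$. For $t\le u$ we have $\sigma\ge\sigma_0/2$ and $S_t\le S$. We maintain the following conditions.

1. The box has level $t_0+t$ and at least $(1-5\eta t)N$ free blocks.
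2. $|J|-1<2^{u-t}$.
3. At each point of the box where all certificates are non-negative, $\max_jL_j\le\max_{j\in J}L_j+t\delta/u$.
4. Each certificate satisfies $\ell(c)\ge\sigma\|\nabla\ell\|/4$.
5. The set $D=\{z\in H:\ \ell(c+\sigma z)\ge0\text{ for all certificates }\ell\}$ is $S_t$-thick.

At the start all indices are live, and the conditions hold. We now describe one round.

**Step 1: raising the scores.** Let $Z$ have the distribution on $D$ given by Lemma 12(a). Independently, let $Z'\in H$ and $\xi\in\mathbb R^J$ be standard Gaussian vectors. Put
$$W=c+\rho\sigma Z+\lambda Z'.$$
The point $W$ is usually far outside the hull of the box. To compensate for this, we replace each live $L_j$ by an affine function $L'_j$ on $c+H$ with $L'_j\ge L_j$ on the box. We choose these functions to minimise
$$\mathbb E\max_{j\in J}Y_j,\qquad\text{where }Y_j=L'_j(W)+\tau\xi_j .$$

The choice $L'_j\equiv1$ gives a value of at most $2$. Any choice at least as good has $L'_j(c)=\mathbb EY_j\le2$. Also $L'_j\ge-1$ on the hull of the box, which contains the ball of radius $\beta$ about $c$, by Lemma 3(b) and (2). Hence $\|\nabla L'_j\|\le3/\beta$, and a minimiser exists by compactness.

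Say that $j$ *wins* if $Y_j$ is largest. The winner is almost surely unique, and each live index wins with positive probability. Put $p^{(j)}=\mathbb E[W\mid j\text{ wins}]$. We claim that
$$p^{(j)}\in\mathrm{conv}\{x\text{ in the box}:\ L'_j(x)=L_j(x)\}.\tag{4}$$
Let $h$ be affine and non-negative on the set in braces. The box is finite, so adding a small positive multiple of $h$ to $L'_j$ preserves the constraints. The derivative of the objective in this direction is $\Pr(j\text{ wins})\,h(p^{(j)})$, which must be non-negative. Now (4) follows by separation.

**Step 2: choosing a winner.** For distinct $i,j\in J$, let
$$d_{ij}=\big(\lambda^2\|\nabla L'_i-\nabla L'_j\|^2+2\tau^2\big)^{1/2}.$$
This is the standard deviation of $Y_i-Y_j$ given $Z$. It lies in $[\tau,2^u]$, which is covered by at most $u^{35}$ intervals of the form $[s,2s)$. Call $j$ a *rival* of $i$ if $\mathbb E[Y_i-Y_j\mid i\text{ wins}]\le\varepsilon d_{ij}$.

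Fix $j$, and consider the indices $i$ for which $d_{ij}$ lies in one interval $[s,2s)$. If one of them wins with $Y_i-Y_j\le2\varepsilon d_{ij}$, then the maximum of their differences $Y_i-Y_j$ lies in $[0,4\varepsilon s]$. By Lemma 14, applied conditionally on $Z$, this has probability at most $4\varepsilon(\sqrt{2u}+2)$.

If $j$ is a rival of $i$, then by Markov's inequality $Y_i-Y_j\le2\varepsilon d_{ij}$ with probability at least $1/2$, given that $i$ wins. So the expected number of rivals of the winner is at most $8u^{35}\varepsilon(\sqrt{2u}+2)|J|$. The winner therefore has more than $|J|/4$ rivals with probability less than $1/(u+1)$.

Let $\nu_i$ be the distribution of $(Z,Z',\xi)$ given that $i$ wins. It is log-concave, because the winning region is convex. By the chain rule for relative entropy,
$$\sum_i\Pr(i\text{ wins})\,\mathrm{KL}(\nu_i\|\gamma)\le S_t+\ln|J|\le S_t+u .$$
Since $(1+1/u)(S_t+u)\le S_{t+1}$, the winner has relative entropy above $S_{t+1}$ with probability at most $u/(u+1)$.

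We can thus fix an index $*$ with at most $|J|/4$ rivals and with $\mathrm{KL}(\nu_*\|\gamma)\le S_{t+1}$. The new live set consists of $*$ and its rivals. The quantity $|J|-1$ is at least halved, which gives condition 2.

Write $(\bar z,\bar z',\bar\xi)$ for the mean of $\nu_*$, and put $p=p^{(*)}=c+\rho\sigma\bar z+\lambda\bar z'$. Each index $j$ which has just been removed receives the certificate
$$\ell=L'_*-L'_j+\tau(\bar\xi_*-\bar\xi_j).$$

**Step 3: the slack at $p$.** To each certificate associate an affine function $\psi$ of $(Z,Z',\xi)$. For an old certificate take $\psi=\rho\,\ell(c+\sigma Z)$, and for a new one take $\psi=Y_*-Y_j$. In both cases $\psi\ge0$ on the support of $\nu_*$, and its gradient in $Z$ is $\rho\sigma\nabla\ell$. Let $s_\ell\ge0$ be its mean under $\nu_*$.

Apply Lemma 13 to $\nu_*$, and project the resulting subspace onto the coordinate $Z$. We obtain a subspace $T\subseteq H$, of dimension at most $12u^2$, such that
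$$s_\ell\ge\tfrac12\rho\sigma\,\mathrm{dist}(\nabla\ell,T)\quad\text{for all certificates}.\tag{5}$$
Next, translate the support of $\nu_*$ by minus its mean, and take the section on which the last two coordinates vanish. By Lemma 12(b) and (c),
$$D_0=\{z\in H:\ s_\ell+\rho\sigma\langle\nabla\ell,z\rangle\ge0\text{ for all }\ell\}\quad\text{is }S_{t+1}\text{-thick}.\tag{6}$$

For an old certificate, condition 4 and the bound $\|\bar z'\|\le\sqrt{2S}$ give
$$\ell(p)=s_\ell+\eta\,\ell(c)+\lambda\langle\nabla\ell,\bar z'\rangle\ge s_\ell+\tfrac1{16}\eta\sigma_0\|\nabla\ell\| .$$
For a new certificate, $\ell(p)=s_\ell\ge\varepsilon\lambda\|\nabla\ell\|$, because its index is not a rival. By (1), in both cases
$$\ell(p)\ge\rho s_\ell+2\omega\|\nabla\ell\|.\tag{7}$$

**Step 4: moving the box.** The function $L'_*-L_*$ is a sum over blocks, and its minimum on the box is zero. Its zero set in the box is therefore a product, with factors $\Omega_i^*\subseteq\Omega_i$. By (4), $p_i\in\mathrm{conv}\,\Omega^*_i$. We treat the free blocks independently, as follows.

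- If $\|p_i-c_i\|\ge\beta\eta$, fix the block at a random point of $\Omega_i^*$ with mean $p_i$. There are at most $\eta N$ such blocks, since $\|p-c\|^2\le8S\sigma_0^2=\beta^2\eta^3N$.
- Otherwise $p_i$ is in the relative interior of $Q_i$, which forces $\Omega_i^*=\Omega_i$. Also $c_i+(p_i-c_i)/\eta\in Q_i$. With probability $\eta$, fix the block at a random point of $\Omega_i$ having this mean. With the remaining probability, apply Lemma 3(c) to the restrictions to $H_i$ of an orthonormal basis of $T$. This gives either a new alphabet or a fixed point.

The new centre $c'$ has mean $p$. By Markov's inequality, with probability at least $1/2$ no more than $5\eta N$ blocks cease to be free. We can therefore fix an outcome for which condition 1 holds and all certificates satisfy (3).

On the new box, $L'_*=L_*$. At a point of this box where the new certificate of $j$ is non-negative,
$$L_j\le L'_j\le L_*+2\tau\sqrt S\le L_*+\delta/u .$$
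This gives condition 3.

Put $\sigma'=\rho^2\sigma$. From (3) and (7),
$$\ell(c')\ge\rho s_\ell+\omega\|\nabla\ell\|.\tag{8}$$
For $z\in D_0\cap H'$, it follows that $\ell(c'+\sigma'z)\ge\rho\,(s_\ell+\rho\sigma\langle\nabla\ell,z\rangle)\ge0$. The new set $D$ thus contains the preimage of $D_0$ under the inclusion $H'\to H$. Condition 5 follows from (6) and Lemma 12(c).

By (2) and Lemma 3(c), each basis vector of $T$ has norm at most $2^{-u}\kappa$ as a linear form on $H'$. Decomposing $\nabla\ell$ along $T$ and $T^\perp$, we find that its new norm satisfies
$$\|\nabla\ell\|'\le\mathrm{dist}(\nabla\ell,T)+\sqrt{4S}\,2^{-u}\kappa\|\nabla\ell\| .$$
Since $\sigma'\le\sqrt N\le2^{u/2}$, inequalities (5) and (8) give $\ell(c')\ge\sigma'\|\nabla\ell\|'/4$. This is condition 4, and the round is complete.

### The final box

After $u$ rounds, exactly one index is live and at least $N/2$ blocks are free. Keep $\lceil\sqrt N\rceil$ of these blocks. Fix each of the others at an independent random point of its alphabet with mean $c_i$, choosing an outcome for which (3) holds with $p=c$.

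By (2), each point $x$ of the resulting box is within distance $2\kappa N^{1/4}$ of its centre. Condition 4 and (1) then give, for every certificate,
$$\ell(x)\ge\big(\sigma_0/8-\omega-2\kappa N^{1/4}\big)\|\nabla\ell\|\ge0 .$$
By condition 3, the live function is within $\delta$ of the maximum throughout this box. ∎
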